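\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fail}{\mathrm{fail}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\NP}{\mathsf{NP}}

\title{Optimal Dominant-Strategy Auction Design\\ for a Risk Averse Seller Is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller of identical items faces buyers with independent values, and wants the dominant strategy incentive compatible (DSIC), ex post individually rational auction that maximizes the expectation of a concave utility $U$ of revenue. For linear $U$, Myerson's auction is optimal and runs in polynomial time. We show that for \emph{every} fixed nonlinear, nondecreasing, concave $U$ that can be evaluated efficiently, determining the optimal expected utility is $\NEXP$-complete. This holds even with unlimited supply and non-identical buyers who each have at most two possible values. Here DSIC means truthful for every outcome of the mechanism's coins.

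We deduce, with no complexity assumption, that no deterministic polynomial-time algorithm runs an optimal auction on all instances. Optimal auctions also need circuits of superpolynomial size unless $\NEXP=\mathsf{MA}$. If $U$ has a kink, or is $C^3$ with $U''<0$ on some interval, these lower bounds extend to $(1-n^{-\alpha})$-approximation for every fixed $\alpha>0$, where $n$ is the number of buyers. In particular, for exponential, power and capped linear utilities there is unconditionally no deterministic fully polynomial approximation scheme.
\end{abstract}

\section{Introduction}

Myerson's theorem \cite{M81} tells a risk neutral seller exactly what to do when buyers have independent single-parameter values: convert each bid to a virtual value and serve the best feasible set. A risk averse seller instead maximizes $\E[U(\text{revenue})]$ for a concave function $U$. With one item for sale, at most one buyer pays, and Myerson's argument survives \cite{SY10}. With more items, the payments interact inside $U$ and the argument breaks down.

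Sundararajan and Yan \cite{SY10} asked whether the optimal truthful mechanism for a fixed, known $U$ can be characterized, at least under constant absolute or relative risk aversion. Bhalgat, Chakraborty and Khanna \cite{BCK11}, whose model we use, pointed to the lack of a succinct characterization for multi-unit auctions with arbitrary independent values. They gave a posted pricing that obtains a $1-1/e-\epsilon$ fraction of the optimum. We show that in their model no efficiently computable characterization exists, however mild the risk aversion.

\paragraph{Risk Averse Seller, Optimal Mechanisms:}
Our lower bounds hold with unlimited supply. In that case a risk neutral seller simply posts a monopoly price to each buyer. A risk averse seller can do better by letting each price depend on the other bids.

\smallskip\noindent\emph{Example.}
Two buyers have values uniform on $\{1,3\}$, and $U(t)=\min\{t,4\}$. Fixed prices give expected utility at most $2.5$. Now offer the first buyer the price $3$, and offer the second the price $1$ if the first accepts and $3$ otherwise. The expected utility is $2.75$.
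\smallskip

With many buyers, every price may depend on all the other bids at once. Theorem~\ref{thm:exact} shows that choosing these dependencies optimally is $\NEXP$-complete for every efficiently computable nonlinear $U$. The function $U$ is fixed in advance. The input contains no circuit and no feasibility constraint, only at most two values and a probability for each buyer. The theorem also rules out, unconditionally, every deterministic polynomial-time rule for running the optimal auction.

\paragraph{Risk Averse Seller, Approximation Schemes:}
For the utilities commonly used, the hardness does not come from high numerical precision. Theorem~\ref{thm:approx} extends it to relative error $n^{-\alpha}$ for a class of utilities that we call tame. The class contains $1-e^{-t}$, $\sqrt t$, $\log(1+t)$ and $\min\{t,1\}$. Table~\ref{tab} compares these results with the known algorithms.

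\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|l|}
\hline
Setting & Fraction of optimal DSIC & Complexity\\
\hline\hline
Linear $U$, any supply & $1$ & polynomial \cite{M81}\\
Concave $U$, one item & $1$ & reduces to Myerson \cite{SY10}\\
Concave $U$, any supply & $1-1/e-\epsilon$ & polynomial \cite{BCK11}\\
\hline
Every admissible $U$, unlimited supply & $1$ & $\NEXP$-complete (Theorem~\ref{thm:exact})\\
Every tame $U$, unlimited supply & $1-n^{-\alpha}$ & $\NEXP$-hard (Theorem~\ref{thm:approx})\\
\hline
\end{tabular}
\caption{Multi-unit auctions with independent values. The classes of utilities are defined in Section~\ref{sec:prelim}.}\label{tab}
\end{table}

Our instances use non-identical distributions and a growing number of items. The i.i.d.\ regular model in which \cite{SY10} worked remains open, as does a constant supply $k\ge2$. We also do not rule out a polynomial-time $(1-\epsilon)$-approximation for each fixed $\epsilon$.

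\paragraph{Other Notions of Truthfulness:}
As in \cite{BCK11}, a DSIC mechanism must be truthful for every outcome of its coins, so that it is truthful whatever the buyers' own attitudes to risk. Our results do not apply to truthfulness in expectation or to Bayesian incentive compatibility (BIC). For BIC, Es\H{o} and Fut\'o \cite{EF99} shift all of the seller's risk to risk neutral buyers. Bhalgat, Gollapudi and Munagala \cite{BGM13} compute an $\epsilon$-BIC mechanism with additive loss $\epsilon$ for general utilities. Bojko et al.\ \cite{BMPSV} study payment rules that minimize risk for a given allocation rule.

\paragraph{Earlier Hardness Results:}
Optimal deterministic mechanism design is $\NP$-hard for explicitly tabulated general settings \cite{CS02} and for correlated bidders \cite{PP11}. Optimal multi-item design is $\#\mathsf P$-hard \cite{DDT14}. So is computing the optimal revenue of a public project \cite{GNR15}, although there the optimal mechanism is easy to run. Here the values are independent and single-parameter, and the only departure from Myerson's setting is the curvature of $U$.

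\subsection{Overview of Techniques}

When buyers have two values, the bid vectors are the vertices of a cube. A DSIC mechanism writes one bit, a low or a high price, on each edge. This view of truthful auctions as hat guessing is due to Aggarwal et al.\ \cite{AFGHIS05}.

We first construct two $\NEXP$-hard games in which each vertex tests the bits on its own edges. The starting point is the theorem of Babai, Fortnow and Lund \cite{BFL91}. We place their proofs on the cube using routing networks, as in \cite{BFLS91,PS94}, and a sortedness test in the spirit of \cite{EKKRV00}. The main difficulty comes next: the seller cares about one number only, the revenue, and only through a fixed concave function. We therefore compress the test at a vertex into one integer of polynomial size. We then add \emph{helper} buyers who almost always bid high. Their prices let the seller cancel the fluctuation in revenue exactly when that integer is on an allowed list.

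Near a sharp bend of $U$ this suffices, because a failure to cancel has a first-order cost. Where $U$ is smooth, the cost is of second order, and the seller can gain just as much by insuring against the rare event that a helper bids low. We compute the best such insurance exactly. It changes the relevant integer from the revenue to the \emph{uncollected surplus}, and our second game is built for that quantity. Finally, a density increment argument shows that every nonlinear concave function has a window in which it either bends sharply or is almost quadratic.

\paragraph{Organization:}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} states the theorems and derives them from five lemmas. Sections~\ref{sec:sharp} and~\ref{sec:quad} construct the auctions. Appendices~\ref{app:table} and~\ref{app:load} prove that the two games are hard.

\section{Preliminaries}\label{sec:prelim}

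\noindent{\bf Multi-Unit Auctions:}
An instance has $k$ identical items and $n$ buyers who each want one item. The values are independent and have finite supports. All values and probabilities are rationals written in binary. \emph{Unlimited supply} means $k=n$.

\smallskip\noindent{\bf Utility Functions:}
A function $U:[0,\infty)\to[0,\infty)$ is \emph{admissible} if
\begin{itemize}
\item it is continuous, concave, nondecreasing and not linear, with $U(0)=0$; and
\item for rational $t$, the number $U(t)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the length of $t$.
\end{itemize}
An admissible $U$ is \emph{tame} if it has a kink at some positive point, or is $C^3$ with $U''<0$ on some open interval. The function $U$ is fixed throughout, and constants may depend on it.

\smallskip\noindent{\bf DSIC Mechanisms and Optimality:}
A deterministic DSIC mechanism offers each buyer a nonnegative price that depends only on the other bids, and serves at most $k$ buyers. Winners pay their price and losers pay nothing. A randomized DSIC mechanism is a distribution over deterministic ones and cannot do better. From now on, \emph{mechanism} means deterministic DSIC mechanism. We write $U(\M)$ for the expected utility of the revenue of $\M$, and $\OPT$ for its maximum.

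In the promise problem \textsc{Optimal Utility}, we are given an instance and rationals $\tau$ and $g>0$, and must distinguish $\OPT\ge\tau$ from $\OPT<\tau-g$. An algorithm \emph{runs} a mechanism if, given the instance and a bid vector, it outputs the mechanism's allocation and payments.

\smallskip\noindent{\bf Two-Valued Buyers:}
Suppose that supply is unlimited and buyer $i$ has values $a_i<b_i$. Encode a low bid by $x_i=-1$ and a high bid by $x_i=+1$. A \emph{strategy} on a cube $\{\pm1\}^\nu$ is a tuple $z=(z_1,\dots,z_\nu)$ of $\{0,1\}$-valued functions such that $z_i(x)$ does not depend on $x_i$. It describes the mechanism that offers buyer $i$ the price $a_i$ if $z_i=0$ and $b_i$ if $z_i=1$, and sells in case of a tie. A buyer with only one possible value is charged that value.

Conversely, every mechanism $\M$ \emph{induces} a strategy: set $z_i(x)=0$ if and only if $\M$ serves $i$ when $x_i$ is replaced by $-1$. The induced strategy collects at least as much as $\M$ from every buyer at every bid vector. So it suffices to prove upper bounds on utility for strategies.

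\smallskip\noindent{\bf Games:}
A \emph{game} of dimension $\nu$ is a test applied to pairs $(x,z(x))$ with $x\in\{\pm1\}^\nu$. We write $\fail(z)$ for the fraction of vertices $x$ at which the test fails. A strategy is \emph{perfect} if $\fail(z)=0$. We use the following standard fact twice.

\begin{lemma}\label{lem:cube}
Let $F$ be a function on $\{\pm1\}^\nu$. Suppose that all but a $\beta$ fraction of the vertices have the same value of $F$ as all their neighbors. Then $F$ takes its most frequent value on all but a $\nu\beta$ fraction of the vertices.
\end{lemma}
\begin{proof}
Take independent uniform $x,x'$ and change $x$ into $x'$ one coordinate at a time. Every intermediate point is uniform, so $\Pr[F(x)=F(x')]\ge1-\nu\beta$. This probability is at most the frequency of the most frequent value.
\end{proof}

\section{Risk Averse Seller: Hardness of Optimal DSIC Mechanisms}\label{sec:main}

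All lower bounds in the next two theorems hold for instances with unlimited supply and at most two values per buyer.

\begin{theorem}\label{thm:exact}
Let $U$ be admissible.
\begin{enumerate}
\item[(a)] \textsc{Optimal Utility} is $\NEXP$-complete.
\item[(b)] No deterministic polynomial-time algorithm runs an optimal mechanism on every instance.
\item[(c)] Unless $\NEXP=\mathsf{MA}$, there is no polynomial $p$ such that every instance of length $\ell$ has an optimal mechanism computed by a circuit of size $p(\ell)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:approx}
Let $U$ be tame and fix $\alpha>0$. It is $\NEXP$-hard to distinguish $\OPT\ge\tau$ from $\OPT<(1-n^{-\alpha})\tau$. Parts (b) and (c) of Theorem~\ref{thm:exact} remain true for mechanisms with expected utility at least $(1-n^{-\alpha})\OPT$. In particular, no deterministic algorithm runs a $(1-\epsilon)$-approximate mechanism in time polynomial in the input length and $1/\epsilon$.
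\end{theorem}

Both theorems come from one reduction. In the instances that it builds, some of the buyers, called \emph{main} buyers, are the coordinates of a game. For a mechanism $\M$, fix all other bids at their highest values and take the induced strategy on the main buyers. Let $\fail(\M)$ be the failure fraction of this strategy.

\begin{lemma}\label{lem:main}
Let $U$ be admissible and $L\in\NEXP$. From a word $\omega$ one can compute in polynomial time an unlimited-supply instance with at most two values per buyer, a game on its main buyers with a polynomial-time test, and rationals $\tau$, $g>0$ and $\delta\ge1/\poly(|\omega|)$, such that:
\begin{enumerate}
\item[(i)] if $\omega\in L$, then $\OPT\ge\tau$;
\item[(ii)] if $U(\M)\ge\tau-g$, then $\fail(\M)\le\delta/2$;
\item[(iii)] if $\omega\notin L$, then every strategy $z$ has $\fail(z)\ge\delta$.
\end{enumerate}
Both $\tau$ and $\OPT$ are polynomially bounded. If $U$ is tame, then $g\ge1/\poly(|\omega|)$. If $L\in\NP$, the reduction can be chosen to have $O(\log|\omega|)$ main buyers.
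\end{lemma}

We prove the lemma in Section~\ref{sec:assemble}, after deriving the theorems from it.

\begin{proof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:approx}]
(a) If $\omega\notin L$, then (ii) and (iii) give $\OPT<\tau-g$. With (i), this proves hardness. For membership, guess the allocation at each of the exponentially many value profiles, and check monotonicity and supply. Charge each winner the lowest value in his support at which he wins, and evaluate the expected utility to within $g/4$.

(b) Suppose that such an algorithm exists, and let $\M$ be its mechanism on the instance of Lemma~\ref{lem:main}. Then $\fail(\M)\le\delta/2$ if $\omega\in L$, and $\fail(\M)\ge\delta$ otherwise. The test at any one vertex can be evaluated in polynomial time. Sampling vertices therefore gives $\NEXP\subseteq\mathsf{BPP}$. For $L\in\NP$ we can enumerate all the vertices, which gives $\mathsf P=\NP$. Since $\mathsf{BPP}$ lies in the polynomial hierarchy, the two conclusions give $\NEXP\subseteq\mathsf P$. This contradicts the time hierarchy theorem. (See \cite{AB09} for both facts.)

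(c) Merlin sends a circuit for an optimal mechanism, and Arthur estimates the failure fraction of the induced strategy by sampling. The definition of the induced strategy yields a strategy for any circuit, truthful or not. So (iii) gives soundness.

For Theorem~\ref{thm:approx}, add buyers whose value is always $0$ until $n^{-\alpha}\max\{\tau,\OPT\}\le g$. Polynomially many suffice. If $\omega\notin L$, then $\OPT<(1-n^{-\alpha})\tau$. If $\omega\in L$, every $(1-n^{-\alpha})$-approximate mechanism has utility at least $\tau-g$, which is all that the arguments above use.
\end{proof}

\subsection{Two Hard Games}

A \emph{table game} has $m$ \emph{control} coordinates and $r$ \emph{data} coordinates. It is given by a set $\T\subseteq\{-1,0,1\}^{m+r}$ of at least two vectors, each with at most one nonzero data entry. The test at $x$ is that the \emph{pattern}
\[u(x)=(x_iz_i(x))_{i}\]
belongs to $\T$. The \emph{size} of the game is $s=3^m+r$.

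\begin{lemma}\label{lem:table}
Let $L\in\NEXP$. From $\omega$ one can compute in polynomial time a table game of size $\poly(|\omega|)$ and a rational $\delta_1\ge1/\poly(|\omega|)$ with the following properties. If $\omega\in L$, the game has a perfect strategy. Otherwise every strategy has $\fail(z)\ge\delta_1$. If $L\in\NP$, one can take $r=0$.
\end{lemma}

A \emph{load game} of dimension $\nu$ is given by positive integers $A_i,B_i$ with $B_i\le A_i\le(1+1/\nu)B_i$, and a nonempty set $\LL\subseteq\{0,\dots,s\}$. Here $s=\sum_i(A_i+B_i)$ is its \emph{size}. An edge in direction $i$ is \emph{charged} to its endpoint with $x_i=+1$ if $z_i=0$, and to its endpoint with $x_i=-1$ if $z_i=1$. The amounts charged are $A_i$ and $B_i$ respectively. Thus a strategy is an arbitrary choice of one charged endpoint for each edge. The test at $x$ is that its \emph{load} $\Lambda(x)$, the total amount charged to $x$, belongs to $\LL$.

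\begin{lemma}\label{lem:load}
From a table game of size $s$ one can compute, in time $\poly(s)$, a load game of dimension $\nu=2(m+r)+2$ and size $\poly(s)$ with the following properties. If the table game has a perfect strategy, so does the load game. If the load game has a strategy with failure fraction $\beta$, the table game has one with failure fraction at most $8(\nu+1)^4\beta$.
\end{lemma}

The proofs of these two lemmas are in the appendices.

\subsection{Windows of a Concave Function}

Define
\[d(t,h)=\frac{2U(t)-U(t-h)-U(t+h)}{h^2}\ \ge 0.\]
A \emph{window} is a pair of positive rationals $(t_0,\eta)$. Its slope is $\lambda=(U(t_0+\eta)-U(t_0-\eta))/(2\eta)$. Let $I\subset(0,\infty)$ be a compact interval and $c_0>0$ a constant, both depending only on $U$. The window is
\begin{itemize}
\item \emph{$K$-sharp} if $t_0\pm\eta\in I$ and $d(t_0,\eta)\ge K$;
\item \emph{$K$-quadratic}, with a given rational curvature $\kappa\ge c_0$, if $t_0\pm K\eta\in I$ and
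\begin{equation}\label{eq:quad}
\Big|U(t_0+\eta X)-U(t_0)-\lambda\eta X+\tfrac12\kappa\eta^2X^2\Big|\le\frac{\kappa\eta^2}{K}
\qquad\text{for all integers }|X|\le K.
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:window}
For every admissible $U$ there are $I$ and $c_0$ such that, given a sufficiently large integer $K$, one can find a $K$-sharp or a $K$-quadratic window in time $\poly(K)$. If $U$ is tame, one can also ensure $\eta\ge K^{-5}$.
\end{lemma}
\begin{proof}
Since $U$ is not linear, there are rationals $t_1>h_1>0$ with $d(t_1,h_1)>0$. Choose $I\supseteq[t_1-h_1,t_1+h_1]$ and $c_0\le d(t_1,h_1)$. Put $\theta=1/(2K^3)$, and start from $(t,h)=(t_1,h_1)$.

In each step let $d=d(t,h)$, $\eta=h/K$, and $d_j=d(t+j\eta,\eta)$ for integers $|j|<K$. Estimate these numbers to within $\theta c_0/10$. Since $d\ge c_0$, the estimates give either an index $j$ with $d_j\ge(1+\theta)d$, or a rational $\kappa$ with $\max_jd_j\le\kappa\le(1+2\theta)d$.

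In the first case, replace $(t,h)$ by $(t+j\eta,\eta)$ and repeat. The intervals $[t-h,t+h]$ are nested. After $O(K^3\log K)$ such steps we have $d(t,h)\ge K$, so $(t,h)$ is a $K$-sharp window. All numbers have $\poly(K)$ bits.

In the second case, put $t_0=t$ and let $\varphi(X)$ be the expression inside the absolute value in \eqref{eq:quad}. Its second differences are $\eta^2(\kappa-d_j)\ge0$, so it is convex on the integers of $[-K,K]$. Also $\varphi(0)=0$ and $\varphi(1)=\varphi(-1)$, so $\varphi\ge0$. Therefore
\[0\le\varphi(X)\le\varphi(K)+\varphi(-K)=(\kappa-d)K^2\eta^2\le d\eta^2/K.\]
This shows that $\kappa\ge d\ge c_0$ and proves \eqref{eq:quad}.

Now let $U$ be tame. We enlarge $I$ and decrease $c_0$ as needed. If the slope of $U$ drops by $\gamma>0$ at a kink, take $\eta=K^{-2}$. One of the two multiples $t$ of $\eta$ that enclose the kink has $d(t,\eta)\ge\gamma/(2\eta)\ge2K$. So scanning the multiples of $\eta$ in $I$ finds a sharp window.

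Otherwise fix a rational $t_0$ near which $U$ is $C^3$ with $U''<0$. Take $\eta=K^{-5}$ and a rational $\kappa$ within $\eta$ of $d(t_0,\eta)$. Then $\kappa=-U''(t_0)+O(\eta)$ and $\lambda=U'(t_0)+O(\eta^2)$. By Taylor's theorem, the left side of \eqref{eq:quad} is $O(\eta^3K^3)=O(\eta^2/K^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:assemble}

An instance \emph{simulates} a game with \emph{level} $\tau_0$, \emph{scale} $\sigma>0$ and \emph{error} $\xi$ if
\begin{itemize}
\item $U(\M)\le\tau_0-\sigma\,\fail(\M)+\sigma\xi$ for every mechanism $\M$; and
\item $\OPT\ge\tau_0-\sigma\xi$ whenever the game has a perfect strategy.
\end{itemize}
There is a polynomial $P$, depending only on $U$, for which the next two lemmas hold whenever $0<\xi<1$ and $K\ge P(s/\xi)$. They are proved in Sections~\ref{sec:sharp} and~\ref{sec:quad}.

\begin{lemma}\label{lem:sharp}
Given a $K$-sharp window, a table game of size $s$ can be simulated with error $\xi$ and rational scale $\sigma=\Omega(\eta^2)$.
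\end{lemma}

\begin{lemma}\label{lem:quad}
Given a $K$-quadratic window, a load game of size $s$ can be simulated with error $\xi$ and rational scale $\sigma=\Omega(\eta^2)$.
\end{lemma}

Both constructions have unlimited supply and $\poly(s)$ buyers, each with at most two explicit rational values. The highest values sum to $O(1)$, and $|\tau_0|\le\poly(s)$. The probabilities and $\tau_0$ are given by explicit formulas, which can be evaluated to polynomially many bits in polynomial time.

Given $\omega$, build the table game of Lemma~\ref{lem:table} and then the load game of Lemma~\ref{lem:load}. Put $\delta=\delta_1/(8(\nu+1)^4)$. If $\omega\in L$, both games have perfect strategies. If not, both satisfy (iii).

Put $\xi=\delta/16$, take $K=\poly(|\omega|)$ large enough for both games, and find a window by Lemma~\ref{lem:window}. Apply Lemma~\ref{lem:sharp} or Lemma~\ref{lem:quad} according to the kind of window found. Round $\tau_0$ and the probabilities to rationals, finely enough that $\tau_0$ and the expected utility of each mechanism change by at most $\sigma\xi/2$. Polynomially many bits suffice, since utilities are bounded. The error is now at most $\delta/8$.

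Set $\tau=\tau_0-\sigma\delta/8$ and $g=\sigma\delta/4$. Property (i) is immediate. If $U(\M)\ge\tau-g$, then $\fail(\M)\le3\delta/8+\delta/8$, which is (ii). For tame $U$ we have $\eta\ge K^{-5}$, so $g$ is inverse polynomial. For $L\in\NP$ we have $r=0$, so both games have dimension $O(\log|\omega|)$. \qed

\section{Sharp Windows: Auctions for Table Games}\label{sec:sharp}

This section proves Lemma~\ref{lem:sharp}. Let $\nu=m+r$ and $N=|\T|$, and let $\|u\|$ be the number of nonzero entries of $u$. Here $\poly$ denotes a bound polynomial in $s$ that does not depend on $K$ or $\eta$. Since $U$ is nondecreasing,
\begin{equation}\label{eq:Keta}
K\eta\le\eta\,d(t_0,\eta)\le2\lambda=O(1).
\end{equation}

\smallskip\noindent{\bf Weights:}
Give the data coordinates the weights $1,\dots,r$. Give the control coordinates the weights $(r^2+r+1)3^j$ for $0\le j<m$. Call the weight vector $w$, and let $W=\sum_iw_i\le\poly$. We claim that for $y\in\T$ and $u\in\{-1,0,1\}^\nu$,
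\begin{equation}\label{eq:sparse}
w\cdot u=w\cdot y\ \text{ and }\ u\ne y\quad\Longrightarrow\quad\|u\|\ge\|y\|+1.
\end{equation}
Indeed, the contributions of the two data parts differ by at most $r^2+r$. So the contributions of the control parts are equal, and the control parts coincide by uniqueness of balanced ternary expansions. The data parts are then distinct and have the same weighted sum. Distinct data vectors with at most one nonzero entry have different sums. Hence the data part of $u$ has at least two nonzero entries.

\smallskip\noindent{\bf The Instance:}
Put $\rho=K\eta^2/(4\nu N)$. Main buyer $i$ has values $\eta w_i$ and $2\eta w_i$, so he pays $\eta w_i(1+u_i)$, where $u_i=x_iz_i$. Choose his probabilities so that
\[\E[x_i]=-\rho/(\lambda\eta w_i).\]
By \eqref{eq:Keta}, $|\E[x_i]|\le1/(2\nu)$. So every profile $x$ of the main buyers has probability at least $2^{-\nu}/2$.

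For each $y\in\T$ there is a helper with values $a$ and $a+\eta\Delta_y$, who bids low with probability $q_y$. Here
\[a=\frac{t_0-5\eta W}{N},\qquad \Delta_y=4W-w\cdot y,\qquad
q_y=\frac{\lambda\eta\Delta_y-\rho\|y\|}{G},\qquad G=U(t_0)-U(t_0-a).\]
Note that $3W\le\Delta_y\le5W$. For large $K$ we have $\eta\le t_0/(2N)\le a\le t_0/2$, and so $G\ge\lambda a$ by concavity. With \eqref{eq:Keta}, this gives $0<q_y\le\eta\Delta_y/a\le\eta\cdot\poly$.

\smallskip\noindent{\bf Analysis:}
Fix a strategy for all the buyers. For a main profile $x$, let $u$ be the pattern and $J$ the set of helpers offered their high price, both taken when all helpers bid high. Put
\[D=w\cdot u+\sum_{y\in J}\Delta_y-4W.\]
There are three kinds of helper profiles.
\begin{itemize}
\item All helpers bid high. This has probability at least $1-\eta\cdot\poly$, and the revenue is $t_0+\eta D$.
\item Only helper $y$ bids low. This has probability $q_y\pm\eta^2\poly$. His own price is unchanged, so the revenue is $t_0-a\one[y\in J]\pm\eta\cdot\poly$.
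\item At least two helpers bid low. This has probability at most $\eta^2\poly$, and the revenue is at most $2t_0$.
\end{itemize}
The function $U$ is $O(1)$-Lipschitz on $[t_0/4,\infty)$. Taking expectations over $x$, the expected utility is therefore
\[\E[U(t_0+\eta D)]-\E\Big[\sum_{y\in J}q_yG\Big]\pm\eta^2\poly.\]

Let $\psi(D)=U(t_0)+\lambda\eta D-U(t_0+\eta D)$. This function is convex, with $\psi(0)=0$ and $\psi(\pm1)=\eta^2d(t_0,\eta)/2$. So $\psi(D)\ge K\eta^2/2$ for integers $D\neq0$. Since $z_i$ is independent of $x_i$, we also have $\lambda\eta\,\E[w\cdot u]=-\rho\,\E\|u\|$. Substituting, the expected utility is
\[\tau_0-\E[\Phi]\pm\eta^2\poly,\qquad\text{where}\quad
\tau_0=U(t_0)-4\lambda\eta W,\quad \Phi=\psi(D)+\rho\|u\|-\rho\sum_{y\in J}\|y\|.\]

If $D\ne0$, then $\Phi\ge K\eta^2/2-\rho\nu N\ge\rho$. If $D=0$, then $|J|=1$, because $|w\cdot u|\le W$ and each $\Delta_y\ge3W$. Writing $J=\{y\}$, we get $w\cdot u=w\cdot y$. By \eqref{eq:sparse}, either $u=y$ and $\Phi=0$, or $\Phi\ge\rho$.

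Thus $\Phi\ge0$ always, and $\Phi\ge\rho$ whenever $u\notin\T$. Hence $\E[\Phi]\ge(\rho/2)\,\fail(\M)$. Conversely, given a perfect strategy for the game, we may choose $J=\{u(x)\}$ at every $x$, and then $\Phi\equiv0$. Take $\sigma=\rho/2=K\eta^2/(8\nu N)$. The error term $\eta^2\poly$ is at most $\sigma\xi$ once $K\ge\poly/\xi$. \qed

\section{Quadratic Windows: Auctions for Load Games}\label{sec:quad}

This section proves Lemma~\ref{lem:quad}. The index $i$ ranges over main buyers, $j$ and $j'$ over helpers, and $e$ over both.

\smallskip\noindent{\bf The Instance:}
The main buyers have the numbers $A_i,B_i$ of the load game. There is one helper $j=(L_j,\pi_j)$ for each element of $\LL\times\{\pm1\}$. Let $N=2|\LL|$ and $C=Ns$, and put
\[A_j=C+L_j,\qquad B_j=B_*,\qquad A_*=\sum_jA_j.\]
The integer $B_*$ will be a sufficiently large polynomial in $s/\xi$, and $K$ a sufficiently large polynomial in $B_*$. In particular, $K\ge\sum_e(A_e+B_e)$.

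Buyer $e$ has values $\eta B_e$ and $\eta(A_e+B_e)$. One more buyer has the single value $t_0-\eta\sum_eB_e>0$. Let $\chi_e=A_e$ if $e$ bids high and $\chi_e=-B_e$ otherwise. Buyer $e$ pays $\eta(B_e+z_e\chi_e)$, so the revenue is
\[t_0+\eta X,\qquad X=\sum_ez_e\chi_e,\qquad |X|\le K.\]

Put $\gamma_e=A_eB_e/(A_e+B_e)$ and
\[c_i=A_i\gamma_i,\qquad c_j=\tfrac12A_jB_*+c_j',\qquad c_j'=(2C-A_*)A_j+\tfrac12L_j^2.\]
Buyer $e$ bids high with probability $(B_e+\kappa\eta c_e/\lambda)/(A_e+B_e)$, so that $\E[\chi_e]=\kappa\eta c_e/\lambda$. Taking $X=K$ in \eqref{eq:quad} and using that $U$ is nondecreasing gives $\kappa\eta/\lambda\le4/K$. So these are valid probabilities for large $K$.

\smallskip\noindent{\bf Step 1: A Quadratic Objective.}
Let $\E_0$ denote expectation when each $e$ bids high with probability $B_e/(A_e+B_e)$. This distribution is within total variation distance $\poly(s,B_*)/K$ of the true one. Since $z_e$ is independent of $\chi_e$, we have $\lambda\eta\,\E[X]=\kappa\eta^2\sum_ec_e\E[z_e]$. By \eqref{eq:quad}, for large $K$ the expected utility of any strategy is
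\begin{equation}\label{eq:Q}
U(t_0)+\kappa\eta^2(Q\pm\xi/8),\qquad\text{where}\quad Q=\sum_ec_e\E_0[z_e]-\tfrac12\E_0[X^2].
\end{equation}

For a function $F$ of the bids, let $\partial_eF$ be its value when $e$ bids high minus its value when $e$ bids low. Averaging over the bid of $e$ gives
\begin{equation}\label{eq:id}
\E_0[z_e\chi_eF]=\gamma_e\,\E_0[z_e\,\partial_eF],\qquad \E_0[z_e\chi_e^2]=A_eB_e\,\E_0[z_e].
\end{equation}
These identities also hold when any of the other bids are held fixed.

\smallskip\noindent{\bf Step 2: Removing the Helpers' Randomness.}
Let $Y=\sum_iz_i\chi_i$. Expand $X^2=(Y+\sum_jz_j\chi_j)^2$ and apply \eqref{eq:id}. For a pair of helpers, average over both of their bids. The terms $\frac12A_jB_*\E_0[z_j]$ cancel, leaving
\[Q=\E_0\Big[\sum_ic_iz_i-\tfrac12Y^2+\sum_jc_j'z_j-\sum_j\gamma_jz_j\,\partial_jY-\sum_{j<j'}\gamma_j\gamma_{j'}(\partial_{j'}z_j)(\partial_jz_{j'})\Big].\]
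The expression in brackets is bounded by $\poly(s)$, independently of $B_*$. The probability that some helper bids low and the differences $A_j-\gamma_j$ are all at most $\poly(s)/B_*$.

From now on, $z_e$ and $Y$ denote their values when all helpers bid high. A superscript $(j)$ denotes the value when $j$ is the only helper who bids low. These are all functions of the main profile $x$. For large $B_*$,
\begin{multline}\label{eq:exp}
Q=\E_0\Big[\sum_ic_iz_i-\tfrac12Y^2+\sum_jc_j'z_j+\sum_jA_jz_j\,(Y^{(j)}-Y)\\
-\sum_{j<j'}A_jA_{j'}\big(z_j-z_j^{(j')}\big)\big(z_{j'}-z_{j'}^{(j)}\big)\Big]\pm\xi/8.
\end{multline}

\smallskip\noindent{\bf Step 3: The Best Insurance.}
Let $S=\sum_iA_i\one[x_i=+1]$. Checking the four cases of $(x_i,z_i)$ shows that the load of $x$ is $\Lambda=S-Y$. Let $J=\{j:z_j=1\}$ and $H=\sum_{j\in J}A_j$. The quantities with superscripts satisfy
\begin{equation}\label{eq:ins}
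z_jY^{(j)}\le z_jS,\qquad -\big(z_j-z_j^{(j')}\big)\big(z_{j'}-z_{j'}^{(j)}\big)\le\one[z_j\ne z_{j'}].
\end{equation}
The second inequality holds because the two factors cannot have opposite signs when $z_j=z_{j'}$. So the last two terms of \eqref{eq:exp} contribute at most $H\Lambda+H(A_*-H)$.

By \eqref{eq:id}, $\E_0[Y]=0$ and $\E_0[SY]=\sum_ic_i\E_0[z_i]$. Hence
\[\E_0[\Lambda]=\E_0[S],\qquad \E_0\Big[\sum_ic_iz_i-\tfrac12Y^2\Big]=\tfrac12\E_0[S^2-\Lambda^2].\]
The choice of $c_j'$ gives
\[\sum_{j\in J}c_j'+H(A_*-H)=C^2-(H-C)^2+\tfrac12\sum_{j\in J}L_j^2.\]
Let $Q_0=\frac12\E_0[S^2]+C\,\E_0[S]+C^2$, which does not depend on the strategy. Combining these facts,
\begin{equation}\label{eq:final}
Q\le Q_0-\tfrac12\E_0[\Phi]+\xi/8,\qquad\text{where}\quad
\Phi=(\Lambda-H+C)^2+(H-C)^2-\sum_{j\in J}L_j^2.
\end{equation}
If equality holds throughout \eqref{eq:ins}, then also $Q\ge Q_0-\frac12\E_0[\Phi]-\xi/8$.

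\smallskip\noindent{\bf Step 4: The Upper Bound.}
If $J=\{j\}$, then $H-C=L_j$ and $\Phi=(\Lambda-L_j)^2$. If $|J|\ne1$, then $|H-C|\ge C$ and $\Phi\ge C^2-Ns^2\ge1$. Thus $\Phi\ge0$ always, and $\Phi\ge1$ whenever $\Lambda\notin\LL$. Since $B_i\le A_i\le(1+1/\nu)B_i$, every main profile has probability at least $(2+1/\nu)^{-\nu}\ge2^{-\nu}/2$ under $\E_0$. Therefore
\[Q\le Q_0-\tfrac14\fail(\M)+\xi/8.\]

\smallskip\noindent{\bf Step 5: Attaining the Bound.}
Suppose that the game has a perfect strategy. Use it for the main buyers when all helpers bid high. Let $J$ consist of the single helper $(\Lambda(x),\prod_ix_i)$. Then $\Phi\equiv0$. The prices with superscripts belong to other edges of the cube of all bids, so we may choose them freely. Set
\[z_i^{(j)}=\one\Big[\pi_j\prod_{i'\ne i}x_{i'}=+1\Big],\qquad z_{j'}^{(j)}=z_j\quad(j'\ne j),\]
and set all remaining prices arbitrarily. No price depends on the buyer's own bid.

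If $z_j=1$, then $\prod_ix_i=\pi_j$. In that case $z_i^{(j)}=\one[x_i=+1]$ for every $i$, and so $Y^{(j)}=S$. The second expression in \eqref{eq:ins} equals $(z_j-z_{j'})^2$. Thus equality holds throughout \eqref{eq:ins}, and $Q\ge Q_0-\xi/8$.

By \eqref{eq:Q}, the instance simulates the game with level $\tau_0=U(t_0)+\kappa\eta^2Q_0$, scale $\sigma=\kappa\eta^2/4$ and error $\xi$. \qed

\appendix
\section{Omitted Proofs from Section~\ref{sec:main}: Table Games}\label{app:table}

We use three published results.
\begin{itemize}
\item \emph{Probabilistically checkable proofs} \cite{BFL91} (see also \cite{AB09}). Every $L\in\NEXP$ has a polynomial-time verifier with access to a binary proof of exponential length. From a random string $\varrho$ it computes polynomially many positions $q_1(\varrho),\dots,q_t(\varrho)$, reads those bits, and decides. If $\omega\in L$, some proof is always accepted. Otherwise every proof is accepted with probability at most $1/2$.
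\item \emph{Routing} \cite{B65}. Every permutation of the $r$-dimensional cube is a composition of $2r-1$ stages, with directions $1,\dots,r,\dots,1$. Each stage swaps the endpoints of some of the edges in its direction.
\item \emph{One-in-three formulas} \cite{S78}. Such a formula is a conjunction of clauses, each saying that exactly one of three variables, not necessarily distinct, is true. From a circuit one can build in polynomial time such a formula whose satisfying assignments, restricted to the input variables, are exactly the accepted inputs.
\end{itemize}

\subsection{Checking a Proof Along the Edges of a Cube}

A \emph{channel system} on $\{\pm1\}^r$ consists of channels $e$, each with a direction $i(e)$, and a circuit $\Gamma$. A \emph{labeling} gives each channel a function $y_e:\{\pm1\}^r\to\{0,1\}$ that does not depend on $x_{i(e)}$. A vertex $x$ \emph{accepts} if $\Gamma(x,(y_e(x))_e)=1$.

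\begin{lemma}\label{lem:channel}
Let $L\in\NEXP$. From $\omega$ one can compute in polynomial time a channel system and a rational $\delta_0\ge1/\poly(|\omega|)$ with the following properties. If $\omega\in L$, all vertices accept under some labeling. Otherwise at least a $\delta_0$ fraction reject under every labeling.
\end{lemma}
\begin{proof}
Pad $t$ to a power of two, and identify the pairs $(\varrho,j)$, $1\le j\le t$, with the vertices of $\{\pm1\}^r$. A \emph{packet} is a pair (position, bit). Write $P\preceq P'$ if $P=P'$ or the position of $P$ is smaller than that of $P'$. This is a partial order, and comparable packets with the same position are equal.

We first put labels on vertices. The label of $x=(\varrho,j)$ consists of a string $b(x)\in\{0,1\}^t$, packets $P_0(x),\dots,P_{2r-1}(x)$, and \emph{pivot} packets $V_1(x),\dots,V_r(x)$. Call $x$ \emph{satisfied} if the following hold.
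\begin{enumerate}
\item The verifier accepts the answers $b(x)$ on the random string $\varrho$. Also $P_0(x)=(q_j(\varrho),b_j(x))$, and $b(x)=b(x')$ for each neighbor $x'$ with the same $\varrho$.
\item For each routing stage $p$, let $x'$ be the neighbor of $x$ in the direction of that stage. Then $(P_p(x),P_p(x'))$ is a rearrangement of $(P_{p-1}(x),P_{p-1}(x'))$.
\item For each $\ell$, we have $V_\ell(x)=V_\ell(x')$ for the neighbors $x'$ in directions $\ell,\dots,r$. Moreover, $P_{2r-1}(x)\preceq V_\ell(x)$ if $x_\ell=-1$, and $V_\ell(x)\preceq P_{2r-1}(x)$ if $x_\ell=+1$.
\end{enumerate}

If $\omega\in L$, read the answers from a proof that is always accepted. Route the packets so that they end up sorted along the lexicographic order of the cube. Let $V_\ell(x)$ be the final packet at $(x_1,\dots,x_{\ell-1},+1,-1,\dots,-1)$. Then every vertex is satisfied.

Conversely, suppose that a $\beta$ fraction of the vertices are unsatisfied. Call $x$ \emph{good} if it is satisfied and, for every $\ell$, the pivot $V_\ell(x)$ is the most frequent value of $V_\ell$ on the subcube with prefix $x_1,\dots,x_{\ell-1}$, with ties broken in a fixed way. By Lemma~\ref{lem:cube}, applied in each such subcube, all but an $(r^2+1)\beta$ fraction of the vertices are good.

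Two good vertices that first differ in coordinate $\ell$ have the same pivot $V_\ell$, so their final packets are comparable. Hence there is one proof $\Pi$ that agrees with the final packets of all good vertices.

Now count the packets that disagree with $\Pi$. A routing stage preserves this count on every edge of its direction that has a satisfied endpoint. So each stage changes the fraction of such packets by at most $\beta$. Thus, for all but an $(r+1)^2\beta$ fraction of $x$, the vertex is satisfied and $P_0(x)$ agrees with $\Pi$. If this holds for all $t$ vertices $(\varrho,j)$, then the verifier accepts $\Pi$ on $\varrho$. So $\omega\notin L$ implies $t(r+1)^2\beta\ge1/2$.

Finally, move the labels to the edges. Each edge carries a label for each of its two endpoints, with one channel per bit. The circuit $\Gamma$ checks that the $r$ edges at $x$ give the same label for $x$. It then checks conditions 1--3, reading the neighbors' labels from these edges. Completeness is unchanged. For soundness, take the label of $x$ from its edge in direction $1$. If $x$ and all its neighbors accept, then $x$ is satisfied. So $\delta_0=1/(2t(r+1)^3)$ works.
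\end{proof}

For $L\in\NP$ we use instead $r=0$, no channels, and $\delta_0=1$. The formula below is then any one-in-three formula that is satisfiable if and only if $\omega\in L$.

\subsection{Proof of Lemma~\ref{lem:table}}

Write $\Gamma$ as a one-in-three formula with variables $X_i^+$, $X_i^-$, $Y_e$ and auxiliary variables. The formula says that exactly one of $X_i^+,X_i^-$ is true for each $i$, and that $\Gamma$ accepts the sign vector so encoded together with the values $Y_e$. We assume that it has at least one clause.

The data coordinates of the game are those of the channel system. Over each data point $x$ lies a cube of control coordinates. We arrange that a tiling of this cube encodes a satisfying assignment.

\smallskip\noindent{\bf Tiles:}
Write control coordinates as bits, with $0$ standing for $-1$. Name the clauses $j$ and the variables $v$ by nonzero strings of length $\mu=O(\log|\omega|)$. A control point is a tuple
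\[(\ell,j,f,v)\in\{0,1\}\times\{0,1\}^\mu\times\{0,1\}^3\times\{0,1\}^\mu,\]
so $m=2\mu+4$. Name the three slots of a clause by $f\in\{100,010,001\}$, and let $v(j,f)$ be the variable in slot $f$ of clause $j$. The \emph{tiles} are the following subcubes, where $*$ marks free coordinates:
\begin{itemize}
\item for each variable $v$, the \emph{column} $(1,*,*,v)$;
\item for each slot $(j,f)$, the \emph{row} $(0,j,f,*)$;
\item for each slot, the \emph{link} $(*,j,f,v(j,f))$, which is a single edge;
\item for each slot, the \emph{selector}, which is the edge from $(0,j,000,0)$ to $(0,j,f,0)$.
\end{itemize}
No two tiles share an edge. A \emph{piece} is a tile, or a single point that lies in no link and no selector. The \emph{port} of $v$ is the point $(1,0,000,v)$. The only tile containing it is the column of $v$.

\smallskip\noindent{\bf The Table:}
Encode a subcube by the vector with entry $0$ in its free coordinates and the fixed signs elsewhere. An entry of $\T$ is the code of a piece, followed by a data part. Let $\mathbf e_i$ be the $i$th unit vector. The allowed data parts are as follows.
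\begin{center}
\begin{tabular}{|l|l|}
\hline
Piece & Allowed data parts\\
\hline
the port of $X_i^\varsigma$, as a single point ($\varsigma=\pm$) & $\varsigma\mathbf e_i$\\
the column of $X_i^\varsigma$ & $0$ or $-\varsigma\mathbf e_i$\\
the port of $Y_e$, as a single point & $\mathbf e_{i(e)}$ or $-\mathbf e_{i(e)}$\\
every other piece & $0$\\
\hline
\end{tabular}
\end{center}
The size $3^m+r$ is polynomial in $|\omega|$.

\smallskip\noindent{\bf Completeness:}
Suppose that every vertex accepts. For each $x$, fix a satisfying assignment that encodes $x$ and $(y_e(x))_e$. For a false variable, use its column and the rows of its slots. For a true variable, use the links and selectors of its slots. Each clause has exactly one true slot, so these tiles are disjoint and cover every point of every link and selector. Cover the remaining points by single points.

Over $x$, set $z=0$ on the control edges inside the tiles used, and $z=1$ on all other control edges. For a data direction $i$, set $z_i=1$ exactly at the ports of $X_i^+$ and $X_i^-$, and at the ports of those $Y_e$ with $i(e)=i$ and $y_e(x)=1$. This choice does not depend on $x_i$, so $z$ is a strategy. By the table, every pattern lies in $\T$.

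\smallskip\noindent{\bf Soundness:}
Given a strategy $z$, let $y_e(x)$ be the value of $z_{i(e)}$ at the port of $Y_e$ over $x$. This is a labeling. Fix an $x$ over which all $2^m$ control points pass the test. We show that $x$ accepts.

The pattern at each control point names a piece containing that point. The free directions of the piece are the control directions with $z=0$. If a point names a tile, each of its neighbors in the tile names a tile containing the edge between them, and hence the same tile. So the named pieces partition the control cube.

Call a variable true if its column is not used. For a slot $(j,f)$, one endpoint of the link must be covered by the link or the row. The other must be covered by the link or the column of $v(j,f)$. So the row is unused exactly when $v(j,f)$ is true. The point $(0,j,f,0)$ is covered by the row or the selector, so the selector is used exactly when $v(j,f)$ is true. The point $(0,j,000,0)$ is covered by exactly one selector. Thus the assignment satisfies every clause.

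A variable is true exactly when its port is covered as a single point. By the table, $Y_e=y_e(x)$, and $X_i^\varsigma$ can be true only if $x_i=\varsigma$. So the assignment encodes $x$, and $x$ accepts. The lemma follows with $\delta_1=2^{-m}\delta_0$. \qed

\section{Omitted Proofs from Section~\ref{sec:main}: Load Games}\label{app:load}

We prove Lemma~\ref{lem:load}. Replace each coordinate $i$ of the table game by a \emph{block} of two coordinates $(x_i,x_i')$, and add two \emph{spare} coordinates. At each vertex, block $i$ has a \emph{first} edge, which flips $x_i$, and a \emph{second} edge, which flips $x_i'$. The \emph{base layer} consists of the vertices at which both spare coordinates are $-1$.

\smallskip\noindent{\bf Light and Heavy Vertices:}
A vertex is \emph{light} if the edges charged to it form a union of whole blocks, at most one of these is a data block, and the vertex has $x_i=-1$ in each of these blocks. In particular, no spare edge is charged to it.

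A vertex outside the base layer is \emph{heavy} if all its edges are charged to it. A vertex in the base layer is \emph{heavy} if both spare edges and at least one edge of each block are charged to it, and its \emph{reading} belongs to $\T$. Entry $i$ of the reading is $+1$ if the first edge of block $i$ is not charged to the vertex, $-1$ if the second edge is not, and $0$ if both are.

\smallskip\noindent{\bf The Weights:}
Number the $2r$ data directions $1,\dots,2r$. Consider the following statistics of the edges charged to a vertex:
\begin{itemize}
\item for each of the $2m+2$ other directions, whether that edge is charged;
\item the number of charged data edges, the sum of their numbers, and the sum of the squares of their numbers;
\item the number of charged first edges in whose direction the vertex has sign $+1$;
\item the number of charged spare edges in whose direction the vertex has sign $+1$.
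\end{itemize}
The second item determines the set of charged data edges whenever that set has at most $2$ or at least $2r-1$ elements. So the statistics determine, in polynomial time, whether a vertex is light, heavy or neither.

Each statistic is a sum of nonnegative contributions from the charged edges. Use the statistics as the digits of a mixed-radix integer, with radices large enough to prevent carries. The product $R$ of the radices is $4^m\poly(m+r)=\poly(s)$. Let $A_i$ be $\nu R$ plus the contribution to this integer of an edge in direction $i$ charged to its $+1$ endpoint. Define $B_i$ in the same way for the $-1$ endpoint. Then $0\le A_i-B_i\le R\le B_i/\nu$, and the load modulo $R$ gives all the statistics. Let $\LL$ consist of the integers between $0$ and $\sum_i(A_i+B_i)$ whose digits indicate a light or a heavy vertex. A vertex passes the test if and only if it is light or heavy.

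\smallskip\noindent{\bf Completeness:}
Let $z$ be a perfect strategy for the table game, with patterns $u(x)$. Call a vertex even if the product of its coordinates is $+1$, and odd otherwise. First charge every edge to its even endpoint. Then, for each odd vertex $(x,x')$ of the base layer and each $i$ with $u_i(x)=-1$, charge both edges of block $i$ to that vertex instead.

Every odd vertex is light, since $u(x)$ has at most one nonzero data entry. Every even vertex outside the base layer is heavy. An even vertex $(x,x')$ of the base layer has exactly one neighbor in block $i$ whose first coordinate in that block is $-1$. This neighbor lies across the first edge if $x_i=+1$, and across the second edge if $x_i=-1$. It takes the edge exactly when $z_i(x)=1$. So the reading of the vertex is $u(x)\in\T$, and the vertex is heavy.

\smallskip\noindent{\bf Soundness:}
Take a strategy for the load game with failure fraction $\beta$. Call a vertex \emph{clean} if all vertices within distance $3$ of it pass the test. The fraction of vertices that are not clean is at most $\beta'=(\nu+1)^3\beta$.

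We claim that a clean vertex has the opposite type, light or heavy, to each of its neighbors. A spare edge between two passing vertices is charged to exactly one of them, so it joins a heavy vertex to a light one. Now suppose that some other edge at a clean vertex joins two vertices of the same type. Consider its four parallel copies, obtained by varying the spare coordinates. All eight endpoints pass, so two of the copies join heavy vertices. At least one of these two lies outside the base layer. That edge is then charged to both its endpoints, which is impossible. This proves the claim.

On the base layer, define $F=\prod_ix_ix_i'$ at heavy vertices and $F=-\prod_ix_ix_i'$ elsewhere. By the claim, a clean vertex agrees in $F$ with its neighbors in the layer. At most a $4\beta'$ fraction of the layer is not clean. By Lemma~\ref{lem:cube}, $F$ equals a constant $\varsigma$ on all but a $4\nu\beta'$ fraction of the layer.

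For $c\in\{\pm1\}^{m+r}$, let $v_c(x)$ be the base-layer vertex with first coordinates $x$ and $x_i'=c_ix_i$ for all $i$. The vertices $v_c(x)$ with $\prod_ic_i=\varsigma$ make up half of the layer. By averaging, there is a $c$ for which $v_c(x)$ is clean and heavy for all but an $8(\nu+1)\beta'$ fraction of $x$. Fix this $c$.

For each $x$ and $i$, define the \emph{relay} to be the vertex obtained from $v_c(x)$ by setting block $i$ to $(-1,c_i)$. It does not depend on $x_i$. Let $z_i(x)=1$ if the first edge of block $i$ at the relay is charged to the relay, and $z_i(x)=0$ otherwise. This is a strategy for the table game.

Suppose that $v_c(x)$ is clean and heavy, so that all its neighbors are light. One of its two neighbors in block $i$ has first coordinate $+1$, and so is charged no edge of that block. The other is the relay, which lies across the first edge if $x_i=+1$ and across the second if $x_i=-1$. Being light, the relay is charged both of its edges in the block if $z_i(x)=1$, and neither otherwise. Hence the reading of $v_c(x)$ is $(x_iz_i(x))_i$, and this pattern belongs to $\T$. Therefore $\fail(z)\le8(\nu+1)^4\beta$. \qed

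\end{document}
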